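\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\re}{\operatorname{Re}}

\title{Which Momentum and Averaging Filters Converge in Every Bounded Geometry?
A Wiener--Hopf Classification for Smooth Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimizers such as Lion and Muon filter past gradients, pass the result through a nonlinear geometry step, and filter the outputs to form the next parameter. We determine, up to an arbitrarily small exponential discount, which pairs of filters make this scheme converge on all smooth convex losses in all convex geometries with bounded domain. We consider linear time-invariant filters whose memory scales inversely with the step size $\eta\to0$ and which move the parameter by $O(\eta)$ per step. The criterion is that the two transfer functions are ratios of the Wiener--Hopf factors of two L\'evy processes. When it holds, every discounted version of the method has last-iterate error tending to zero as the step size vanishes and the elapsed time grows, uniformly in the dimension and the geometry. When it fails, the sign and spectral versions of the method, suitably initialized, cycle on smooth strongly convex losses for arbitrarily small step sizes, with an error that does not shrink. In this regime, any two finite mixtures of exponential moving averages can be combined, whereas plain momentum placed after the geometry step admits cycles whatever gradient filter is used. We also obtain the exact stability threshold of constant-weight primal averaging with exponential momentum.
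\end{abstract}

\section{Introduction}

Many current optimizers are assembled from three parts. A filter turns past gradients into a momentum, a geometry turns the momentum into a direction, and a second filter turns past directions into the point where the next gradient is taken. The sign map of Lion~\cite{lion} and the polar map of Muon~\cite{muon} are examples of geometries. Mixtures of exponential moving averages (EMAs)~\cite{ademamix,hu} are examples of the first filter. Decoupled weight decay, momentum applied after normalization~\cite{laprop}, and the averaging used by schedule-free methods~\cite{defazio} are examples of the second.

Ren et al.~\cite{aim} organize such choices in their ADMM-inspired momentum (AIM) framework. There, momentum is a multiplier, a convex penalty $\psi$ fixes the geometry, and a further rule corrects the tentative point. They propose to design optimizers by varying these components separately. This raises the question of which combinations converge. In a linear Euclidean method the two filters commute, and only their product matters. Once a nonlinear geometry stands between them, the product no longer decides the answer.

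Existing convergence results treat particular filters. The Lion-$\mathcal K$ Lyapunov function~\cite{lionk}, later applied to Muon~\cite{muonk}, allows a general convex geometry, but requires one EMA, a current-gradient term and weight decay. Fenchel-game and dual-averaging analyses~\cite{fenchel,soda} cover specific recursive averages with time-varying weights. Mirror duality~\cite{mirror} transfers proofs of a given form from one method to another. On the negative side, cycles rule out acceleration of the heavy-ball method~\cite{gtd}, and Muon can fail on nonsmooth convex losses~\cite{parshakova}.

Control theory provides the closest general result. Zames--Falb multipliers~\cite{zf} certify the stability of a linear system in feedback with the gradient of a convex function, and are a standard tool for analyzing optimizers~\cite{lrp}. Kharitenko and Scherer~\cite{ks} proved by duality that this test is exact for the $\ell^2$ gain of a finite-state system with one such nonlinearity, provided that the dimension may be increased. We borrow their idea of turning an infeasible test into a periodic orbit. Our loop contains two nonlinearities, our filters need not have finite state, and in our counterexamples one nonlinearity is prescribed to be the sign or polar map.

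This paper classifies the pairs of filters on smooth convex losses and bounded domains. We work in the scaling of the Lion-$\mathcal K$ dynamics, where the filters remember $\Theta(1/\eta)$ steps and the parameter moves by $O(\eta)$ per step. The contributions are the following.
\begin{itemize}
\item We give one identity between the two transfer functions that is necessary for convergence in every geometry, and sufficient after an arbitrarily small discount. We solve this identity by Wiener--Hopf factorization (Theorem~\ref{thm:main}).
\item We prove both directions for the discrete algorithm. The positive direction is a dimension-free last-iterate bound that tolerates errors in the momentum (Theorem~\ref{thm:conv}). The negative direction gives exact cycles in a fixed dimension, on losses with bounded condition number (Theorem~\ref{thm:cycle}).
\item We derive design rules. They include a large class of filters that can be combined freely, an explicit criterion when either filter is an EMA, and a closed-form threshold for primal averaging that is strictly smaller than the one predicted by quadratics (Section~\ref{sec:design}).
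\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

A \emph{Bernstein function} is a function
\begin{equation}
\phi(s)=q+vs+\int_{(0,\infty)}(1-e^{-st})\,\nu(dt),\qquad \re s\ge0,
\label{eq:bern}
\end{equation}
with $q\ge0$, \emph{drift} $v\ge0$, and \emph{jump measure} $\nu\ge0$ satisfying $\int\min(1,t)\,\nu(dt)<\infty$. We exclude $\phi\equiv0$. On $(0,\infty)$, both $\phi(s)$ and $s/\phi(s)$ are positive and nondecreasing. It follows from \eqref{eq:bern} that
\begin{equation}
\phi(1)\min(1,\re s)\le\phi(\re s)\le\re\phi(s)\le|\phi(s)|\le C(1+|s|).
\label{eq:bernbound}
\end{equation}
Fix a smooth $\chi$ supported in $(-1,1)$ with $\chi(t)=t$ near $0$. A \emph{L\'evy exponent} is a function
\begin{equation}
\Psi(\omega)=q-iv\omega+\sigma\omega^2+\int_{\R\setminus\{0\}}\bigl(1-e^{i\omega t}+i\omega\chi(t)\bigr)\Pi(dt),\qquad\omega\in\R,
\label{eq:levy}
\end{equation}
with $q,\sigma\ge0$, $v\in\R$, $\Pi\ge0$ and $\int\min(1,t^2)\,\Pi(dt)<\infty$. These are the characteristic exponents of possibly killed L\'evy processes, and $\Psi$ determines $(q,v,\sigma,\Pi)$. They form a convex cone that is closed under $\omega\mapsto-\omega$ and under pointwise convergence to a continuous limit. The zeros of an exponent $\Psi\not\equiv0$ form a closed discrete set.

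Following Vigon~\cite{vigon}, two Bernstein functions $\phi^+,\phi^-$ are \emph{friends} if $\phi^+(-i\omega)\phi^-(i\omega)$ is a L\'evy exponent. A \emph{philanthropist} is a Bernstein function whose jump measure has a nonincreasing density. We use two known results.
\begin{itemize}
\item \textbf{Wiener--Hopf factorization} (\cite[Chapter~6]{kyp}; see also \cite{dstw}). Every L\'evy exponent $\Psi\not\equiv0$ equals $\phi^+(-i\omega)\phi^-(i\omega)$, where the Bernstein functions $\phi^\pm$ are the exponents of the ladder heights. If $\Psi(\omega_0)=0$ with $\omega_0\ne0$, the process and its ladder heights live on $(2\pi/\omega_0)\mathbb Z$, so $\phi^\pm$ have period $i\omega_0$.
\item \textbf{Vigon's theorem} (\cite{vigon}; \cite[Section~6.6]{kyp}). Any two philanthropists are friends. The case of nonzero constant terms follows from the case without them by expanding the product.
\end{itemize}

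\section{A Two-Filter Framework for Momentum-Based Optimization}

\subsection{Multiplier Filter, Geometry, and Parameter Filter}

We consider the problem $\min_{\theta\in\Omega}\cL(\theta)+\psi(\theta)$ under the following normalization.

\begin{assumption}[Smooth convex loss and bounded geometry]
\label{ass:problem}
The space $\R^d$ carries an arbitrary norm $\|\cdot\|$ with dual $\|\cdot\|_*$. The set $\Omega$ is a nonempty compact convex subset of the unit ball, and $\psi:\Omega\to\R$ is continuous and convex. The loss $\cL:\R^d\to\R$ is convex, and $\|\nabla\cL(\theta)-\nabla\cL(\theta')\|_*\le\|\theta-\theta'\|$.
\end{assumption}

Let $\theta^*$ be a minimizer. The optimal multiplier $m^*=\nabla\cL(\theta^*)$ is the same for all minimizers.

\begin{assumption}[Filters]
\label{ass:filters}
The multiplier filter $a$ is a finite signed measure on $[0,\infty)$. The parameter filter $b$ is an integrable function of bounded variation on $[0,\infty)$. Both have total mass one.
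\end{assumption}

Their transfer functions are $A(s)=\int e^{-st}a(dt)$ and $B(s)=\int e^{-st}b(t)\,dt$. For a step size $\eta\in(0,1]$, Algorithm~\ref{alg} uses the weights
\[
a_j=a\bigl([j\eta,(j+1)\eta)\bigr)\quad(j\ge0),\qquad
b_j=\int_{(j-1)\eta}^{j\eta}b(t)\,dt\quad(j\ge1).
\]
Bounded variation of $b$ makes each parameter step $O(\eta)$, and gives $|B(s)|\le C/|s|$.

\begin{algorithm}[t]
\caption{Two-filter momentum method}
\label{alg}
\small
\begin{algorithmic}[1]
\REQUIRE A history $y_k\in\Omega$ for $k<0$, which defines $\theta_k$ for $k<0$ through line 2
\FOR{$k=0,1,\ldots$}
\STATE $\theta_k=\sum_{j\ge1}b_j\,y_{k-j}$
\STATE $m_k=\sum_{j\ge0}a_j\nabla\cL(\theta_{k-j})+e_k$ \hfill (the error $e_k$ is zero unless stated otherwise)
\STATE $y_k\in\arg\min_{y\in\Omega}\{\ip{m_k}{y}+\psi(y)\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

For $b(t)=\lambda e^{-\lambda t}$, line 2 reads $\theta_{k+1}=e^{-\lambda\eta}\theta_k+(1-e^{-\lambda\eta})y_k$. This is decoupled weight decay, with the parameter rescaled to the unit ball. With $\psi=0$, the cube gives $y_k=-\operatorname{sign}(m_k)$ as in Lion, and the spectral-norm ball gives the polar step of Muon. On the cube, $\psi(y)=-\sqrt\zeta\sum_i(1-y_i^2)^{1/2}$ gives the relativistic step $y=-m/\sqrt{m^2+\zeta}$. The filter
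\begin{equation}
a=\gamma\delta_0+(1-\gamma)\alpha e^{-\alpha t}dt,\qquad A(s)=\frac{\alpha+\gamma s}{\alpha+s},
\label{eq:onepole}
\end{equation}
gives the two-coefficient momentum of Lion and the gradient-difference momentum of~\cite{aim}.

\subsection{Compatible Filters}

\begin{definition}
The pair $(a,b)$ is \emph{universally convergent} if, for every $\tau>0$, there are $\eta_0,T>0$ such that $\|\nabla\cL(\theta_k)-m^*\|_*\le\tau$ whenever $\eta\le\eta_0$ and $k\eta\ge T$. This must hold for every instance of Assumption~\ref{ass:problem}, every history and every choice of minimizers in line 4.
\end{definition}

\begin{definition}
The pair $(a,b)$ is \emph{compatible} if there are L\'evy exponents $\Psi_1,\Psi_2$, not both identically zero, such that
\begin{equation}
\Psi_1(\omega)A(-i\omega)=\Psi_2(\omega)B(i\omega)\qquad\text{for all }\omega\in\R.
\label{eq:cert}
\end{equation}
\end{definition}

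The following observation motivates \eqref{eq:cert}. Along a periodic orbit, let $c(t)$ be the average pairing of the current gradient with the value of $y$ at a time $t$ later. Put
\begin{equation}
(\sA c)(t)=\int c(t+r)\,a(dr),\qquad(\sB c)(t)=\int c(t-r)\,b(r)\,dr.
\label{eq:AB}
\end{equation}
Optimality in the $y$-subproblem makes $\sA c$ minimal at $0$, and convexity of $\cL$ makes $\sB c$ maximal at $0$. A L\'evy generator without killing is nonnegative at a minimum and nonpositive at a maximum. Identity~\eqref{eq:cert} equates two such quantities, and so obstructs the orbit.

The identity splits into one condition on each filter, coupled only through friendship.

\begin{lemma}[Factorization]
\label{lem:wh}
Under Assumption~\ref{ass:filters}, $(a,b)$ is compatible if and only if there are two pairs of friends $(\phi_1^+,\phi_1^-)$ and $(\phi_2^+,\phi_2^-)$ such that
\begin{equation}
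A=\frac{\phi_2^+}{\phi_1^+},\qquad B=\frac{\phi_1^-}{\phi_2^-}\qquad\text{on }\re s>0.
\label{eq:wh}
\end{equation}
In any such representation, $\phi_1^-$ is bounded and $\phi_2^-$ has positive drift.
\end{lemma}

The proof is in Appendix~\ref{app:wh}.

\section{Convergence Analysis}

For $\varepsilon\ge0$ with $A(\varepsilon),B(\varepsilon)>0$, define the \emph{discounted} filters
\[
a^\varepsilon(dt)=e^{-\varepsilon t}a(dt)/A(\varepsilon),\qquad b^\varepsilon(t)=e^{-\varepsilon t}b(t)/B(\varepsilon).
\]
They are defined for all small $\varepsilon$, and for all $\varepsilon$ if the pair is compatible. For an EMA, discounting adds $\varepsilon$ to the decay rate.

\begin{theorem}[Classification]
\label{thm:main}
Under Assumption~\ref{ass:filters}, the following are equivalent.
\begin{enumerate}
\item[(i)] The pair $(a^\varepsilon,b^\varepsilon)$ is universally convergent for all sufficiently small $\varepsilon>0$.
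\item[(ii)] The pair $(a,b)$ is compatible.
\item[(iii)] The transfer functions have the form \eqref{eq:wh} for two pairs of friends.
\end{enumerate}
If these conditions fail, then $(a,b)$ itself is not universally convergent.
\end{theorem}

Theorem~\ref{thm:main} follows directly from Lemma~\ref{lem:wh} and the next two theorems.

\begin{theorem}[Last-iterate convergence]
\label{thm:conv}
Let $(a,b)$ satisfy Assumption~\ref{ass:filters} and be compatible, and let $\varepsilon>0$. There is a concave nondecreasing function $\varpi$ with $\varpi(0+)=0$, depending only on $(a,b,\varepsilon)$, with the following property. Under Assumption~\ref{ass:problem}, Algorithm~\ref{alg} with filters $(a^\varepsilon,b^\varepsilon)$ and arbitrary errors satisfies, for all $k\ge0$,
\begin{equation}
\|\nabla\cL(\theta_k)-m^*\|_*\le\varpi(\rho_k),\qquad
\rho_k=\eta+e^{-\varepsilon k\eta}+\eta\sum_{i=0}^{k-1}e^{-\varepsilon(k-i)\eta}\|e_i\|_*.
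\label{eq:rate}
\end{equation}
If $b\ge0$ and the errors vanish, then $\theta_k\in\Omega$ and
$\limsup_k\,(\cL+\psi)(\theta_k)-(\cL+\psi)(\theta^*)\le C\varpi(\eta)$, where $C$ depends only on $(a,\varepsilon)$.
\end{theorem}

This also covers a fixed mini-batch size. Martingale-difference gradient noise with variance at most $\sigma^2$ gives $\mathbb E\|e_k\|_2^2\le\sigma^2\sum_ja_j^2$, which tends to zero with $\eta$ if $a$ has no atoms. For such $a$ and a fixed instance, Jensen's inequality shows that the expected error in \eqref{eq:rate} vanishes as $\eta\to0$ and $k\eta\to\infty$.

\begin{theorem}[Persistent cycles]
\label{thm:cycle}
Let $(a,b)$ satisfy Assumption~\ref{ass:filters} and not be compatible. For every sufficiently small $\varepsilon\ge0$, there are an even integer $n$ and constants $P,\mu_0,\tau_0>0$ with the following property. Let $N$ be a sufficiently large multiple of $n$, and put $\eta=P/N$, $\Omega=[-1,1]^{2n}$ and $\psi=0$. There are a loss, $1$-smooth and $\mu_0$-strongly convex in $\ell_\infty$, and a history for which Algorithm~\ref{alg} with filters $(a^\varepsilon,b^\varepsilon)$ is $N$-periodic, meets no ties, and satisfies
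\[
\|\nabla\cL(\theta_{k+N/2})-\nabla\cL(\theta_k)\|_*\ge\tau_0\qquad\text{for all }k.
\]
The same holds for the spectral norm and its unit ball in $\R^{2n\times2n}$.
\end{theorem}

The loss depends on $N$, but the dimension, the bound on the condition number and the size of the oscillation do not. Appendices~\ref{app:conv} and~\ref{app:cycle} prove Theorems~\ref{thm:conv} and~\ref{thm:cycle}.

\section{Consequences for Optimizer Design}
\label{sec:design}

Assumption~\ref{ass:filters} holds throughout this section. We say that a pair \emph{cycles} if the conclusion of Theorem~\ref{thm:cycle} holds with $\varepsilon=0$. The proofs are in Appendix~\ref{app:cor}.

\subsection{Filters That Can Be Chosen Independently}

\begin{corollary}[Separation]
\label{cor:sep}
If each of $A$ and $B$ is a ratio of two philanthropists, then $(a,b)$ is compatible. This class contains the filter \eqref{eq:onepole} for every $\gamma\ge0$. It also contains every nonnegative convex density, with or without a positive atom at $0$.

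No discount is needed for finite convex combinations of EMAs: if $b$ is such a combination, and $a$ is either a finite convex combination of EMAs and $\delta_0$ or the filter \eqref{eq:onepole} with $\gamma\ge0$, then $(a,b)$ is universally convergent.
\end{corollary}

Within this class, which includes integrable power laws and linearly decaying windows, the geometry and the two discounted filters can be designed separately.

Identity~\eqref{eq:cert} is also symmetric. If both filters have densities of bounded variation, then $(a,b)$ is compatible exactly when $(b,a)$ is. This resembles mirror duality~\cite{mirror}, but by Theorem~\ref{thm:main} it concerns convergence itself, and not a particular form of proof.

\subsection{Filters That Cannot Be Repaired}

\begin{corollary}[Order of momentum and geometry]
\label{cor:order}
If $b(0+)=0$, then $(a,b)$ cycles for every $a$. If $sA(s)\to0$ as $s\to+\infty$, then $(a,b)$ cycles for every $b$.
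\end{corollary}

An EMA before the geometry step, followed by weight decay, is universally convergent. Moving the EMA after the geometry step leaves the product $AB$ unchanged, but makes $b$ a convolution of two exponentials. The method then cycles, and no gradient filter repairs it. The advantage of applying momentum before orthogonalization has been explained by denoising~\cite{denoise}; Corollary~\ref{cor:order} gives a reason that involves no noise. Its second statement applies to an EMA of an EMA of gradients.

\subsection{Exact Criteria and a Stability Threshold}

\begin{corollary}[One exponential filter]
\label{cor:ema}
Suppose that one of the two filters is $\alpha e^{-\alpha t}$. The pair is compatible if and only if the other transfer function equals $\phi/\tilde\phi$ for Bernstein functions $\phi,\tilde\phi$, where the jump measure of $\phi$ has a density $\nu$ such that $e^{-\alpha t}\nu(t)$ is nonincreasing.
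\end{corollary}

Now take EMA momentum with rate $\alpha$, and let $u$ be the weight-decayed iterate. Primal averaging takes the gradient between $u$ and its average $\bar u$, as in~\cite{defazio} but with constant weights. In continuous time,
\[
\dot u=\lambda(y-u),\qquad\dot{\bar u}=\mu(u-\bar u),\qquad\theta=(1-\beta)u+\beta\bar u.
\]

\begin{corollary}[Primal averaging]
\label{cor:threshold}
Let $\alpha,\lambda,\mu>0$, $\beta\in[0,1)$, and
\[
A(s)=\frac{\alpha}{s+\alpha},\qquad B(s)=\frac{\lambda((1-\beta)s+\mu)}{(s+\lambda)(s+\mu)}.
\]
The pair is compatible if and only if
\begin{equation}
\frac{\beta}{1-\beta}\le\frac{\alpha+\lambda}{\mu}\cdot\frac{\lambda}{\alpha+\lambda+\mu}.
\label{eq:threshold}
\end{equation}
It is universally convergent if the inequality is strict, and it cycles if the inequality fails.
\end{corollary}

For comparison, take a quadratic loss and a quadratic penalty without constraints. By the Routh--Hurwitz test, the zeros of $1+\kappa AB$ lie in the left half-plane for all $\kappa>0$ exactly when $\beta/(1-\beta)\le(\alpha+\lambda)/\mu$. The true threshold is smaller by the last factor in \eqref{eq:threshold}, which vanishes with the weight decay.

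\section{Conclusion}

On smooth convex losses and bounded domains, a Wiener--Hopf identity decides, up to an arbitrarily small discount, whether a pair of long-memory filters converges in every geometry. It identifies a broad class in which the design axes separate, and shows that stability on quadratics is not a sufficient guide outside that class. The classification does not decide every undiscounted compatible pair, such as the case of equality in \eqref{eq:threshold}. The cycles use a prescribed history and are worst-case statements. Second-moment preconditioners, and methods that call the geometry twice per step, are outside the model and are natural next cases.

\appendix
\section{Technical Proofs}

\subsection{Proof of Lemma~\ref{lem:wh}}
\label{app:wh}

Suppose that \eqref{eq:wh} holds. Clearing denominators and passing to the imaginary axis gives \eqref{eq:cert} with $\Psi_j(\omega)=\phi_j^+(-i\omega)\phi_j^-(i\omega)$. For $x\ge1$,
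\[
\phi_1^-(1)\le\phi_1^-(x)=xB(x)\cdot\phi_2^-(x)/x,
\]
and both factors on the right are bounded. Hence $\phi_1^-$ is bounded, and the drift $\lim_{x\to\infty}\phi_2^-(x)/x$ is positive.

Conversely, assume \eqref{eq:cert}. Since $A(0)=B(0)=1$ and a nonzero exponent has discrete zeros, neither $\Psi_j$ vanishes identically. Take their ladder-height factors. As in the classical uniqueness argument for Wiener--Hopf factors (see \cite{dstw}), define
\[
F(s)=\frac{A(s)\phi_1^+(s)}{\phi_2^+(s)}\quad(\re s\ge0),\qquad
F(s)=\frac{B(-s)\phi_2^-(-s)}{\phi_1^-(-s)}\quad(\re s\le0).
\]
The two formulas agree at $s=-i\omega$ whenever $\Psi_1(\omega)\Psi_2(\omega)\ne0$. By Morera's theorem, $F$ is holomorphic outside a closed discrete subset of the imaginary axis. By \eqref{eq:bernbound},
\begin{equation}
|F(s)|\le C(1+|s|)/\min(1,|\re s|).
\label{eq:Fbound}
\end{equation}

Expand $F(s_0+z)=\sum_nf_nz^n$ around a point $s_0$ of the imaginary axis. We use the multiplier $1+z^2/r^2$, familiar from Newman's Tauberian argument, whose modulus on $|z|=r$ is $2|\re z|/r$. If $|F(s_0+z)|\le M_r/|\re z|$ on that circle, Cauchy's formula gives
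\begin{equation}
|f_n+r^{-2}f_{n-2}|\le2M_r\,r^{-n-1}.
\label{eq:cauchy}
\end{equation}
For small $r$ we can take $M_r=C$. Multiplying by $r^2$ and letting $r\to0$ gives $f_{n-2}=0$ for $n\le0$. Thus every singularity is at most a simple pole.

There is no pole at $0$, because $F(x)>0$ for small real $x$ of both signs. A pole at $s_0=-i\omega_0\ne0$ would require $\phi_2^+(s_0)=\phi_1^-(-s_0)=0$, since otherwise $F$ is bounded on one side of $s_0$. Both exponents would then vanish at $\omega_0$, and all four factors would have period $s_0$. But then $F(s_0+x)=F(x)A(s_0+x)/A(x)$ stays bounded as $x\downarrow0$. Hence $F$ is entire.

For $s_0=0$ and large $r$, \eqref{eq:Fbound} allows $M_r=Cr^2$, so \eqref{eq:cauchy} gives $f_n=0$ for $n\ge2$. Since $|B(x)|\le C/x$, the function $F(-x)$ is bounded for $x\ge1$. Therefore $F$ is a positive constant. Replacing $(\phi_2^+,\phi_2^-)$ by $(F\phi_2^+,\phi_2^-/F)$ gives \eqref{eq:wh}. \qed

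\subsection{Proof of Theorem~\ref{thm:conv}}
\label{app:conv}

Fix a representation \eqref{eq:wh}. Constants depend only on this representation and on $(a,b,\varepsilon)$. The symbol $o(1)$ denotes a quantity that depends only on these data and on $\delta\in(0,1]$, and tends to zero with $\delta$. Splitting a multiplier into causal and anticausal factors is the method of Zames and Falb~\cite{zf}. Here it is applied to both nonlinearities, with a one-sided smoothing that absorbs the discretization error.

\subsubsection{Continuous-time signals}

Fix $k$. Since $\theta_k$ does not depend on $e_i$ for $i\ge k$, set those errors to zero. Put $t_i=(i-k)\eta$, and define
\[
y(t)=y_i-\theta^*\ \text{ on }[t_i,t_{i+1}),\qquad x=b^\varepsilon*y,\qquad
g=\nabla\cL(\theta^*+x)-m^*,\qquad m=a^\varepsilon*g.
\]
All four signals are bounded by $C$, and $x,g,m$ are $C$-Lipschitz. We have $x(t_i)=\theta_i-\theta^*$, and therefore
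\begin{equation}
\|m(t)+m^*-m_i\|_*\le C\eta+\|e_i\|_*\qquad(t_i\le t<t_{i+1},\ i\ge0).
\label{eq:merr}
\end{equation}

For the loss, let $f(t)=\cL(\theta^*+x(t))-\cL(\theta^*)-\ip{m^*}{x(t)}$ and $f^\circ=\ip gx-f$. Convexity and smoothness give $f\ge\frac12\|g\|_*^2$, $f^\circ\ge0$, and
\begin{equation}
D_2(s,t):=f^\circ(s)+f(t)-\ip{g(s)}{x(t)}\in[0,\,C(s-t)^2].
\label{eq:D2}
\end{equation}
The functions $D_2$, $\partial_sD_2$, $\partial_tD_2$ and $\partial_s\partial_tD_2$ are bounded by $C$.

For the geometry, let $\tilde\psi(z)=\psi(z)-\psi(\theta^*)+\ip{m^*}{z-\theta^*}$, which is nonnegative on $\Omega$ by optimality. Take a constant $C_0\ge\sup_{s,t}|\ip{m(s)}{y(t)}|$, and put
\[
h(t)=\min\{C_0,\tilde\psi(\theta^*+y(t))\},\qquad
h^\circ(s)=\max_{z\in\Omega}\{-\ip{m(s)}{z-\theta^*}-\tilde\psi(z)\}.
\]
Both are nonnegative, and
\begin{equation}
D_1(s,t):=h^\circ(s)+h(t)+\ip{m(s)}{y(t)}\ge0.
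\label{eq:D1}
\end{equation}
The functions $D_1$ and $\partial_sD_1$ are bounded by $C$. For $t\ge t_0$, line 4 of the algorithm bounds $D_1(t,t)$ by twice the left side of \eqref{eq:merr}. Consequently,
\begin{equation}
\int_{-\infty}^1e^{\varepsilon t}D_1(t,t)\,dt\le C\rho_k.
\label{eq:diag}
\end{equation}

\subsubsection{A maximum principle}

For $\phi$ as in \eqref{eq:bern}, define the causal operators
\[
\phi(\partial)u(t)=qu(t)+vu'(t)+\int\bigl(u(t)-u(t-r)\bigr)\nu(dr),\qquad
S_\delta u(t)=\frac2{\delta^2}\int_0^\delta(\delta-r)\,u(t-r)\,dr.
\]
We can write $\phi(\partial)u=\pi_0*u+\pi_1*u'$ with finite signed measures $\pi_0,\pi_1$ on $[0,\infty)$. If $\phi$ is bounded, we can take $\pi_1=0$. Integration by parts gives
\begin{equation}
S_\delta u'(t)=\frac2{\delta^2}\int_0^\delta\bigl(u(t)-u(t-r)\bigr)dr,\qquad
S_\delta u''(t)=\frac2{\delta^2}\bigl(u(t-\delta)-u(t)+\delta u'(t)\bigr).
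\label{eq:S}
\end{equation}
In particular, $S_\delta\phi(\partial)$ is convolution with a finite measure.

Let $w(t)=\min\{1,(1-t)_+\}$ and $W(t)=e^{-\varepsilon t}w(t)$, which is nonincreasing. For $j=1,2$, put
\[
\mathcal O_j=S_\delta\,\phi_j^+(\partial_s)\,\phi_j^-(\partial_t),\qquad
J_j(K)=\int_\R W(\tau)\,\mathcal O_j\bigl[e^{\varepsilon(s+t)}K(s,t)\bigr](\tau,\tau)\,d\tau,
\]
where $S_\delta$ acts on $s$. Since $\phi_1^-$ is bounded, $J_1$ requires no regularity in $t$.

\begin{lemma}
\label{lem:max}
We have $J_1(D_1)\le o(1)+C\rho_k/\delta$ and $J_2(D_2)\le o(1)$.
\end{lemma}

\begin{proof}
Fix $j$, and define
\[
V(s,t)=W(s\vee t)e^{\varepsilon(s+t)}D_j(s,t),\qquad
E_\tau(s,t)=\bigl(W(s\vee t)-W(\tau)\bigr)e^{\varepsilon(s+t)}D_j(s,t),
\]
the latter on the quadrant $s,t\le\tau$. These functions and their $s$-derivatives are bounded by
\begin{equation}
Ce^{\varepsilon(s\wedge t)}\mathbf 1\{s\vee t\le1\}.
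\label{eq:env}
\end{equation}
For $j=2$, so are their $t$-derivatives and mixed derivatives. The kink of $W(s\vee t)$ contributes no singular term, because $D_2$ vanishes on the diagonal. By causality,
\begin{equation}
J_j(D_j)=\int_\R\mathcal O_jV(\tau,\tau)\,d\tau-\int_\R\mathcal O_jE_\tau(\tau,\tau)\,d\tau.
\label{eq:split}
\end{equation}

\emph{The second integral.} The function $E_\tau$ is nonnegative and vanishes on both edges $s=\tau$ and $t=\tau$. Hence, for almost every $\tau$,
\[
U_\tau(s):=[\phi_j^-(\partial_t)E_\tau](s,\tau)\le0\quad(s\le\tau),\qquad U_\tau(\tau)=0.
\]
Let $\Lambda(\tau)$ be the Lipschitz constant of $U_\tau$. By \eqref{eq:env}, $\Lambda$ is bounded by the convolution of $Ce^{\varepsilon t}\mathbf 1\{t\le1\}$ with a finite measure, so $\int\Lambda\le C$.

Let $(q,v,\nu)$ be the data of $\phi_j^+$. By \eqref{eq:S}, $vS_\delta U_\tau'(\tau)\ge0$. The remaining part of $\phi_j^+(\partial)U_\tau$ is nonnegative at $\tau$. On $[\tau-\delta,\tau]$ it varies by at most $\Lambda(\tau)\bigl(q\delta+2\int\min(r,\delta)\,\nu(dr)\bigr)$. The second integral in \eqref{eq:split} is therefore at least $-o(1)$.

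\emph{The first integral.} Let $Z(r)=\int V(t+r,t)\,dt\ge0$. By \eqref{eq:env}, $Z$ and $Z'$ are bounded by $Ce^{-\varepsilon|r|}$. For $j=2$ so is $Z''$, since $Z'(r)=\int\partial_sV(s,s-r)\,ds$. By Fubini's theorem, the first integral equals $S_\delta\mathcal GZ(0)$, where $\mathcal G=\phi_j^+(\partial)\phi_j^-(-\partial)$ and $\phi(-\partial)$ is the time reversal of $\phi(\partial)$.

The Fourier symbol of $\mathcal G$ is $\Psi_j(-\omega)$, and friendship says that $\Psi_j$ has the form \eqref{eq:levy}. With $(q,v,\sigma,\Pi)$ now denoting its data, almost everywhere
\begin{equation}
\mathcal GZ(r)=qZ(r)+vZ'(r)-\sigma Z''(r)+\int\bigl(Z(r)-Z(r-u)-\chi(u)Z'(r)\bigr)\Pi(du).
\label{eq:G}
\end{equation}

For $j=2$, we have $Z(0)=Z'(0)=0$, so \eqref{eq:S} gives $S_\delta Z''(0)\ge0$. The other terms of \eqref{eq:G} have a nonpositive sum at $r=0$. On $[-\delta,0]$ this sum varies by at most $C\delta+C\int\min(u^2,\delta)\,\Pi(du)$. Thus $S_\delta\mathcal GZ(0)\le o(1)$.

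For $j=1$, we first simplify \eqref{eq:G}. Since $\phi_1^-$ is bounded, $|\Psi_1(\omega)|\le C(1+|\omega|)$, so $\sigma=0$. Also $|\mathcal Gp(0)|\le C(\|p\|_\infty+\|p'\|_\infty)$ for $p\in C_c^\infty$. Apply this to nonnegative $p$ that vanish near $0$ and approach $\min(1,|r|)$ with bounded slopes. Fatou's lemma gives $\int\min(1,|u|)\,\Pi(du)<\infty$. Hence
\[
\mathcal GZ(r)=qZ(r)+v_0Z'(r)+\int\bigl(Z(r)-Z(r-u)\bigr)\Pi(du),\qquad
v_0=\lim_{\omega\to\infty}\frac{\phi_1^+(-i\omega)}{-i\omega}\,\phi_1^-(i\omega).
\]
The first factor in this limit tends to the drift of $\phi_1^+$. The second is bounded and has nonnegative real part. Thus $v_0\ge0$.

By \eqref{eq:S}, $S_\delta Z'(0)\le2Z(0)/\delta$. For $r\in[-\delta,0]$, the jump integrand is at most $C|u|$ when $|u|\le\delta$, and at most $Z(0)+C\delta$ otherwise. Since $\Pi(|u|>\delta)\le C/\delta$ and $\int\min(|u|,\delta)\,\Pi(du)=o(1)$, we get $S_\delta\mathcal GZ(0)\le o(1)+CZ(0)/\delta$. Finally, $Z(0)\le C\rho_k$ by \eqref{eq:diag}.
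\end{proof}

\subsubsection{Completion of the proof}

Put $G=e^{\varepsilon t}g$ and $Y=e^{\varepsilon t}y$. Then $a*G=A(\varepsilon)e^{\varepsilon t}m$ and $b*Y=B(\varepsilon)e^{\varepsilon t}x$. By \eqref{eq:wh}, almost everywhere on $(-\infty,1]$,
\[
\phi_1^+(\partial)(a*G)=\phi_2^+(\partial)G,\qquad\phi_1^-(\partial)Y=\phi_2^-(\partial)(b*Y).
\]
To check this, cut off $G$ and $Y$ smoothly after time $1$ and compare two-sided Laplace transforms on $0<\re s<\varepsilon$. It follows that
\[
A(\varepsilon)J_1\bigl(\ip{m(s)}{y(t)}\bigr)=B(\varepsilon)J_2\bigl(\ip{g(s)}{x(t)}\bigr).
\]
Substituting \eqref{eq:D2} and \eqref{eq:D1} gives
\begin{equation}
A(\varepsilon)J_1\bigl(h^\circ(s)+h(t)\bigr)+B(\varepsilon)J_2\bigl(f^\circ(s)+f(t)\bigr)
=A(\varepsilon)J_1(D_1)+B(\varepsilon)J_2(D_2).
\label{eq:energy}
\end{equation}

Each of the four terms on the left involves a function of one variable. The operator in the other variable acts on an exponential, which it multiplies by a positive constant that is bounded below uniformly in $\delta$. What remains has the form $\int w\,\phi(\partial)U$ with $U\ge0$, and
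\[
\int w\,\phi(\partial)U
=\int_0^1\Bigl[vU(T)+\int_0^\infty\bigl(q+\nu((r,\infty))\bigr)U(T-r)\,dr\Bigr]dT
\ge v\int_0^1U.
\]
So all four terms are nonnegative. Since $\phi_2^-$ has positive drift, $J_2(f(t))\ge C^{-1}\int_0^1f$. Lemma~\ref{lem:max} and \eqref{eq:energy} now yield
\[
\int_0^1\|g(t)\|_*^2\,dt\le\inf_{0<\delta\le1}\{o(1)+C\rho_k/\delta\}=:\varpi_0(\rho_k).
\]
The function $\varpi_0$ is concave and nondecreasing, and $\varpi_0(0+)=0$. Since $g$ is bounded and Lipschitz, $\|g(0)\|_*^3\le C\int_0^1\|g\|_*^2$. This proves \eqref{eq:rate} with $\varpi=(C\varpi_0)^{1/3}$.

If $b\ge0$, then $\theta_k\in\Omega$, and convexity gives
\[
(\cL+\psi)(\theta_k)-(\cL+\psi)(\theta^*)\le2\|\nabla\cL(\theta_k)-m^*\|_*+\sum_{j\ge1}b_j\tilde\psi(y_{k-j}).
\]
Line 4 gives $\tilde\psi(y_i)\le2\|m_i-m^*\|_*$ for $i\ge0$. Without errors, \eqref{eq:rate} gives $\limsup_i\|m_i-m^*\|_*\le C\varpi(\eta)$. The last assertion follows. \qed

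\subsection{Proof of Theorem~\ref{thm:cycle}}
\label{app:cycle}

\subsubsection{A periodic alternative}

\begin{lemma}
\label{lem:alt}
Suppose that $(a,b)$ is not compatible. There are $P,\varepsilon_0>0$ such that the following holds for each $\varepsilon\in[0,\varepsilon_0]$, with the operators \eqref{eq:AB} formed from $(a^\varepsilon,b^\varepsilon)$. There are smooth $P$-periodic functions $c,c_1$ and a constant $\kappa>0$ with
\begin{gather}
\sA c(t)-\sA c(0)\ge\kappa t^2,\qquad\sB c(0)-\sB c(t)\ge\kappa t^2\qquad(|t|\le P/2),
\label{eq:wit}\\
(\sA c_1)'(0)=0,\qquad(\sB c_1)'(0)=1.
\label{eq:wit1}
\end{gather}
\end{lemma}

\begin{proof}
For smooth $u$, let
\[
\mathcal Tu(t)=\frac{u(t)-u(0)-u'(0)\chi(t)}{\min(1,t^2)},
\]
extended continuously to $t=0$. Formula \eqref{eq:levy} then reads $\Psi(\omega)=q-iv\omega-\int\mathcal T(e^{i\omega\,\cdot})\,dM$, where $M=2\sigma\delta_0+\min(1,t^2)\Pi$ is an arbitrary finite nonnegative measure.

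Suppose that the conclusion fails for given $P\ge2$ and $\varepsilon$. We claim that there are reals $v_1,v_2$ and nonnegative measures $M_1,M_2$ on $[-P/2,P/2]$, not all zero, with
\begin{equation}
v_1(\sA c)'(0)+\int\mathcal T\sA c\,dM_1=v_2(\sB c)'(0)+\int\mathcal T\sB c\,dM_2
\label{eq:lattice}
\end{equation}
for all smooth $P$-periodic $c$. If \eqref{eq:wit1} has no solution, the two derivative functionals are linearly dependent, and we take $M_1=M_2=0$. If \eqref{eq:wit} has no solution, the subspace
\[
\{(\mathcal T\sA c,-\mathcal T\sB c):(\sA c)'(0)=(\sB c)'(0)=0\}\subset C([-P/2,P/2])^2
\]
misses the open cone of strictly positive pairs. The Hahn--Banach theorem gives a nonzero pair of nonnegative measures that annihilates it. A functional vanishing on the common kernel of two functionals is a linear combination of them, so \eqref{eq:lattice} follows.

Normalize so that $|v_1|+|v_2|+M_1(\R)+M_2(\R)=1$. Taking $c=e^{i\omega t}$ shows that the exponents with data $(0,v_j,M_j)$ satisfy \eqref{eq:cert} for $(a^\varepsilon,b^\varepsilon)$ at all $\omega\in(2\pi/P)\mathbb Z$.

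If the lemma is false, we obtain such exponents $\Psi_{j,l}$ along sequences $P_l\to\infty$ and $\varepsilon_l\to0$. Pass to a subsequence on which $v_{j,l}\to v_j$, $M_{j,l}\to M_j$ vaguely, and $M_{j,l}(\R)\to M_j(\R)+q_j$ with $q_j\ge0$. Let $\Psi_j$ have data $(q_j,v_j,M_j)$. By the normalization, $\Psi_1$ and $\Psi_2$ are not both zero. We claim that, for every continuous compactly supported $\xi$,
\begin{equation}
\frac{2\pi}{P_l}\sum_{\omega\in(2\pi/P_l)\mathbb Z}\xi(\omega)\Psi_{j,l}(\omega)\longrightarrow\int\xi\Psi_j\,d\omega.
\label{eq:weak}
\end{equation}
Since $|\Psi_{j,l}(\omega)|\le C(1+\omega^2)$, we may assume that $\xi$ is smooth. Put $\hat\xi(t)=\int\xi(\omega)e^{i\omega t}d\omega$ and $\hat\xi_l(t)=\sum_{p\in\mathbb Z}\hat\xi(t+pP_l)$. By Poisson summation, the left side of \eqref{eq:weak} equals $-v_{j,l}\hat\xi_l'(0)-\int\mathcal T\hat\xi_l\,dM_{j,l}$. On $[-P_l/2,P_l/2]$, the difference $\hat\xi_l-\hat\xi$ tends to zero in $C^2$. The function $\mathcal T\hat\xi$ is continuous and tends to $-\hat\xi(0)$ at infinity. The limit is therefore $q_j\hat\xi(0)-v_j\hat\xi'(0)-\int\mathcal T\hat\xi\,dM_j$, which proves \eqref{eq:weak}.

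The discounted transfer functions converge to $A$ and $B$ uniformly on the imaginary axis. Applying \eqref{eq:weak} to $\xi(\omega)A(-i\omega)$ and $\xi(\omega)B(i\omega)$ yields \eqref{eq:cert}, a contradiction.
\end{proof}

\subsubsection{Construction of the cycle}

Fix $\varepsilon\in[0,\varepsilon_0]$ and rename the discounted filters $(a,b)$. Take $c,c_1,\kappa$ from Lemma~\ref{lem:alt}.

\emph{Step 1: two scalar pulses.} Put $c_\pm=c\pm\vartheta c_1$. Choose $\vartheta>0$ so small that $\sA c_\pm$ still has a unique nondegenerate minimum at $0$ modulo $P$, and $\|(\sB c_\pm)''-(\sB c)''\|_\infty\le\kappa/4$. Take $\ell_\pm$ slightly above $\sA c_\pm(0)$, and set $g_\pm(t)=c_\pm(-t)-\ell_\pm$. The function
\[
(a*g_\pm)(t)=\sA c_\pm(-t)-\ell_\pm
\]
is negative exactly on a short interval $I_\pm$ around $0$, modulo $P$, and its zeros are simple. Let $y_\pm=-\operatorname{sign}(a*g_\pm)$, which equals $-1+2\cdot\mathbf 1_{I_\pm+P\mathbb Z}$ almost everywhere, and let $x_\pm=b*y_\pm$. A change of variables gives
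\[
R_\pm(t):=\frac1{2|I_\pm|}\int_0^Pg_\pm(s)x_\pm(s+t)\,ds
=\text{const}+\frac1{|I_\pm|}\int_{I_\pm}\sB c_\pm(t-s)\,ds.
\]
Since $(\sB c_\pm)'(0)=\pm\vartheta$, we can fix the levels $\ell_\pm$ so that
\begin{equation}
R_-'(0)<0<R_+'(0),\qquad\|R_\pm''-(\sB c)''\|_\infty\le\kappa/2.
\label{eq:R}
\end{equation}

\emph{Step 2: discretization.} For $\eta=P/N$, the sums $\sum_ja_jg_\pm((k-j)\eta)$ differ from $(a*g_\pm)(k\eta)$ by $O(\eta)$. Change $\ell_\pm$ by at most $\eta$ so that none of them vanishes. This changes neither $g_\pm'$ nor the integral of $g_\pm$ against the derivative of a periodic function; the intervals $I_\pm$ stay as in Step 1.

On $[k\eta,(k+1)\eta)$, let $y_\pm^\eta$ be minus the sign of the $k$th sum, and put $x_\pm^\eta=b*y_\pm^\eta$. Because the zeros in Step 1 are simple, $y_\pm^\eta$ differs from $y_\pm$ on only $O(1)$ cells per period. Now $(x_\pm^\eta)'=db*y_\pm^\eta$, where the finite measure $db$ includes the jump of $b$ at $0$. Hence $(x_\pm^\eta)'\to x_\pm'$ in $L^1(0,P)$, and the variation of $(x_\pm^\eta)'$ over a period is bounded uniformly in $\eta$.

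By \eqref{eq:R}, for large $N$ there are weights $p_\pm>0$ with $p_++p_-=1$ and
\begin{equation}
\sum_\pm\frac{p_\pm}{2|I_\pm|}\int_0^Pg_\pm\,(x_\pm^\eta)'\,dt=0.
\label{eq:work}
\end{equation}

\emph{Step 3: shifted copies.} For an even $n$ dividing $N$, define curves in $\R^{2n}$ by
\[
X_{\pm,j}(t)=x_\pm^\eta(t+jP/n),\qquad
G_{\pm,j}(t)=\frac{p_\pm P}{2n|I_\pm|}\,g_\pm(t+jP/n),\qquad0\le j<n.
\]
The shifts are whole numbers of steps, and positive factors do not affect signs. So $\theta_k=X(k\eta)$ is a periodic run of Algorithm~\ref{alg} without ties, provided that $\nabla\cL(\theta_k)=G(k\eta)$.

The pairing $\ip{G'(s)}{X'(r)}$ is a Riemann sum with $n$ nodes for
\[
\sum_\pm\frac{p_\pm}{2|I_\pm|}\int_0^Pg_\pm'(s+u)\,(x_\pm^\eta)'(r+u)\,du.
\]
By the variation bound, its error is $O(1/n)$, uniformly in $s,r,\eta$. As $\eta\to0$, the displayed expression differs from $-\sum_\pm p_\pm R_\pm''(r-s)$ by a quantity that tends to zero uniformly. Fix $n$ large. By \eqref{eq:R}, for all large multiples $N$ of $n$,
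\begin{equation}
\bigl|\ip{G'(s)}{X'(r)}+(\sB c)''(r-s)\bigr|\le\kappa\qquad\text{almost everywhere}.
\label{eq:kernel}
\end{equation}

\emph{Step 4: a strongly convex interpolant.} The function $\Phi(t)=\int_0^t\ip G{X'}$ is $P$-periodic by \eqref{eq:work}. For $|t'-t|\le P/2$, \eqref{eq:kernel} and \eqref{eq:wit} give
\begin{align}
\Phi(t')-\Phi(t)-\ip{G(t)}{X(t')-X(t)}
&=\int_t^{t'}\!\!\int_t^r\ip{G'(s)}{X'(r)}\,ds\,dr\notag\\
&\ge\sB c(0)-\sB c(t'-t)-\tfrac\kappa2(t'-t)^2\ge\tfrac\kappa2(t'-t)^2.
\label{eq:interp}
\end{align}
The curves $X$ and $G$ are $K$-Lipschitz in the Euclidean norm, with $K$ independent of $N$.

By \cite{thg}, finitely many triples $(x_i,g_i,f_i)$ are the points, gradients and values of a Euclidean $L$-smooth convex function if and only if $f_j-f_i-\ip{g_i}{x_j-x_i}\ge\|g_i-g_j\|_2^2/(2L)$ for all $i,j$. Put $\mu_1=\kappa/(2K^2)$. By \eqref{eq:interp}, the triples $(X,\,G-\mu_1X,\,\Phi-\frac{\mu_1}2\|X\|_2^2)$ at the times $k\eta$ satisfy this condition with $L=2(1+\mu_1)^2K^2/\kappa$. Adding $\frac{\mu_1}2\|\theta\|_2^2$ to the interpolant gives a smooth strongly convex loss with the required gradients.

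Adding \eqref{eq:interp} for $(t,t+P/2)$ and for the reversed pair gives
\[
\ip{G(t+P/2)-G(t)}{X(t+P/2)-X(t)}\ge\kappa P^2/4,
\]
so $\|G(t+P/2)-G(t)\|_2\ge\kappa P/(2K)$. Multiplying the loss by a positive constant independent of $N$ makes it $1$-smooth in $\ell_\infty$ and does not change the run.

For the spectral ball, apply this loss to the diagonal of the matrix, add the squared Frobenius norm of the off-diagonal part, and rescale. With a diagonal history, each $m_k$ is diagonal and invertible. The unique solution of line 4 is then the diagonal matrix $-\operatorname{sign}(m_k)$, so the run is the same. \qed

\subsection{Proofs for Section~\ref{sec:design}}
\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
Vigon's theorem supplies both friendships in \eqref{eq:wh}. Nonzero affine functions with nonnegative coefficients are philanthropists, which covers \eqref{eq:onepole}. Consider a filter $\gamma\delta_0+p(t)\,dt$ with $\gamma\ge0$ and $p$ nonnegative, convex and integrable. Its transfer function is
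\[
\frac1s\Bigl(\gamma s+\int_0^\infty(1-e^{-st})(-p'(t))\,dt\Bigr),
\]
and $-p'$ is nonnegative and nonincreasing. Finally, the filters in the last assertion keep their form when multiplied by $e^{\varepsilon t}$ and normalized, for small $\varepsilon>0$. They are thus discounted versions of a compatible pair, and Theorem~\ref{thm:conv} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
Under \eqref{eq:wh}, the function $sB(s)=\phi_1^-(s)\cdot s/\phi_2^-(s)$ is positive and nondecreasing on $(0,\infty)$, and so is $sA(s)$. Neither can tend to zero at infinity. Since $sB(s)\to b(0+)$, the pairs in question are not compatible, and Theorem~\ref{thm:cycle} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ema}]
Condition \eqref{eq:wh} is symmetric in the two filters, and we use nothing else. So let $A(s)=\alpha/(s+\alpha)$.

For sufficiency, take $\phi_1^+=s+\alpha$, $\phi_2^+=\alpha$, $\phi_1^-=\phi$ and $\phi_2^-=\tilde\phi$. A constant is a friend of every Bernstein function. It remains to check that $(s+\alpha)\phi(-s)$ is a L\'evy exponent at $s=-i\omega$. The affine part of $\phi$ contributes $\alpha q-i(q-\alpha v)\omega+v\omega^2$. The density $\nu$ is a nonnegative mixture of the functions $e^{\alpha t}\mathbf 1_{(0,r)}(t)$, each of which contributes the L\'evy exponent
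\[
(s+\alpha)\int_0^r(1-e^{st})e^{\alpha t}\,dt=\frac{e^{\alpha r}-1}{\alpha}\,s+e^{\alpha r}(1-e^{sr}).
\]

For necessity, \eqref{eq:wh} shows that $\phi_1^+(s)/(s+\alpha)$ is nondecreasing and bounded on $(0,\infty)$. Rescale $\phi_1^+$ so that the limit is $1$. Then $\phi_1^+$ has drift $1$ and is at most $s+\alpha$, so
\[
\phi_1^+(s)=s+\alpha'-\int e^{-sr}\nu^+(dr)\qquad\text{with }\alpha'\le\alpha.
\]
Let $\nu$ be the jump measure of $\phi_1^-$. Take $0\le p\in C_c^\infty(0,\infty)$, and put $u(t)=p(-t)$ and $U=\phi_1^-(\partial)u$. For $t\ge0$ we have $U(t)=-\int p(r-t)\,\nu(dr)\le0$. The operator $\phi_1^+(-\partial)\phi_1^-(\partial)$ has a L\'evy exponent as its symbol. Applied to $u$ at $0$, it therefore gives $-\int u\,d\Pi\le0$. Hence
\[
0\ge-U'(0)+\alpha'U(0)-\int U\,d\nu^+\ge-U'(0)+\alpha U(0)=-\int(p'+\alpha p)\,d\nu.
\]
This says that $(e^{-\alpha t}\nu)'\le0$ as a distribution on $(0,\infty)$, which is the claim.
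\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Put $z=\mu/(1-\beta)$, $r=\lambda+\mu-z$ and $S=\alpha+\lambda+\mu$. Then \eqref{eq:threshold} is equivalent to $rS\ge\lambda\mu$. Positive factors do not affect \eqref{eq:wh}, so we may take $B(s)=(s+z)/((s+\lambda)(s+\mu))$. Then $b>0$, $b(0)=1$, $b'(0)=-r$ and $b''(0)=(\lambda+\mu)r-\lambda\mu$.

Suppose that $rS\ge\lambda\mu$. The function $b''-\alpha b'$ equals $rS-\lambda\mu\ge0$ at $0$ and is positive for large $t$. It solves a second-order linear equation with real characteristic roots, so it has at most one zero and is nonnegative on $[0,\infty)$. Thus $-e^{-\alpha t}b'(t)$ decreases to zero. Corollary~\ref{cor:ema} applies with $\phi(s)=sB(s)=\int(1-e^{-st})(-b'(t))\,dt$ and $\tilde\phi(s)=s$.

Conversely, suppose that the pair is compatible. Write $B=\phi/\tilde\phi$ as in Corollary~\ref{cor:ema}. By Lemma~\ref{lem:wh}, we can normalize $\tilde\phi(s)=s+Q(s)$, where $Q$ is nonnegative, nondecreasing and $o(s)$. Then $\phi(\infty)=1$, and the Laplace transform of the jump density of $\phi$ is
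\[
\hat\nu(s)=1-\phi(s)=\frac{(r-Q(s))s+\lambda\mu-Q(s)z}{(s+\lambda)(s+\mu)}.
\]
Since $\hat\nu\ge0$, we have $Q_\infty:=\lim Q\le r$, and $\nu(0+)=\lim s\hat\nu(s)=r-Q_\infty$. From $\nu(t)\le\nu(0+)e^{\alpha t}$ we get $(s-\alpha)\hat\nu(s)\le r-Q_\infty$ for $s>\alpha$. Using $Q(s)\le Q_\infty$, this gives
\[
(s-\alpha)\bigl[(r-Q_\infty)s+\lambda\mu-Q_\infty z\bigr]\le(r-Q_\infty)(s+\lambda)(s+\mu).
\]
The terms in $s^2$ cancel, and the terms in $s$ give $\lambda\mu\le rS-Q_\infty(S-z)$. Since $S-z=\alpha+r>0$, we conclude that $\lambda\mu\le rS$.

If \eqref{eq:threshold} fails, Theorem~\ref{thm:cycle} applies. If it is strict, then $rS>\lambda\mu$ and $z\ge\mu$ persist when $\alpha,\lambda,\mu,z$ are all decreased by a small $\varepsilon>0$. The pair is then a discounted version of a compatible pair, and Theorem~\ref{thm:conv} applies.
\end{proof}

\end{document}
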